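# Greedy Learning is Eventually Minimax Optimal: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Szepesvári's theorem that adaptive real-time dynamic programming with greedy action selection takes only finitely many non-optimal actions under the minimax criterion. The adaptive algorithm is treated directly, and one inequality yields the optimality of both the limiting values and the actions. Costs may have either sign. We draw consequences for deterministic zero-sum games, and show that the expected learning time can be infinite.

**Keywords.** *reinforcement learning, real-time dynamic programming, minimax criterion, dynamic games*

## 1 Introduction

A reinforcement learner that always takes the action which currently looks best may never discover a better one. Szepesvári [11] proved that this does not happen in a finite Markovian Decision Problem (MDP) when policies are judged by their *worst-case* discounted cost and the initial estimates are optimistic. His learner builds a model from the transitions it sees, runs asynchronous dynamic programming on that model, and acts greedily. Almost surely its estimates converge to the optimal costs on the states visited infinitely often, and all but finitely many of its actions are optimal. The proof outlined in [11] goes through a convergence theorem for a non-adaptive algorithm, a lemma characterizing eventually optimal policies, and a second pass for unknown costs.

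In this paper we show that none of these three stages is needed. We first check that the estimates form a Cauchy sequence. We then consider *the largest amount by which their limit underestimates the cost of an action played infinitely often*. This number is at most the discount factor times itself. Hence it is zero, and both conclusions follow at once.

Section 2 fixes the notation and the algorithm. Section 3 contains the theorem, its proof, and a comparison with earlier arguments. Section 4, on which the proof does not depend, concerns games and a question of [11] about the learning time.

## 2 Background

A finite MDP has a finite state set $X$, finite non-empty sets $\mathcal A(x)$ of admissible actions, transition probabilities $p(x,a,y)$ and real costs $c(x,a,y)$. At time $t$ the learner is in state $x_t$ and plays $a_t\in\mathcal A(x_t)$. Given everything that has happened so far, $x_{t+1}$ has law $p(x_t,a_t,\cdot)$. We write $T(x,a)=\{y : p(x,a,y)>0\}$ and fix a discount factor $0<\gamma<1$.

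For $f:X\to\mathbb R$ let

$$Q(x,a,f)=\max_{y\in T(x,a)}\bigl(c(x,a,y)+\gamma f(y)\bigr),\qquad (Gf)(x)=\min_{a\in\mathcal A(x)}Q(x,a,f).$$

Directly from the definition,

$$|Q(x,a,f)-Q(x,a,g)|\le\gamma\max_{y\in T(x,a)}|f(y)-g(y)|, \tag{1}$$

so $G$ is a $\gamma$-contraction in the maximum norm $\|\cdot\|$.

The minimax cost of a policy is the supremum of $\sum_t\gamma^t c(x_t,a_t,x_{t+1})$ over its possible trajectories. The optimal cost $v^*(x)$ is the infimum of this over all policies started at $x$. It satisfies the classical Bellman equation $v^*=Gv^*$ [6, 9].¹ As in [11], an action $a$ is *optimal* in $x$ if $Q(x,a,v^*)=v^*(x)$.

Along a trajectory, we call a pair $(x,a)$ *recurrent* if $(x_t,a_t)=(x,a)$ infinitely often. By finiteness, only recurrent pairs are played from some time on, and the states occurring in recurrent pairs form the set $X_{\rm i.o.}$ of states visited infinitely often.

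The algorithm of [11] is given in Table 1. It maintains a model $(T_t,c_t)$, from which $Q_t$ and $G_t$ are defined just as $Q$ and $G$ are from $(T,c)$. Each $G_t$ is again a $\gamma$-contraction.

> **Step 0.** Choose $T_0(x,a)\subseteq T(x,a)$, $c_0\le c$ and $v_0\le v^*$. Then, for $t=0,1,2,\dots$:
>
> **Step 1.** Observe $x_t$ and, if $t\ge1$, the cost $r_t=c(x_{t-1},a_{t-1},x_t)$.
>
> **Step 2.** Form $(T_{t+1},c_{t+1})$ by adding $x_t$ to $T_t(x_{t-1},a_{t-1})$ and replacing $c_t(x_{t-1},a_{t-1},x_t)$ by its maximum with $r_t$. For $t=0$ nothing changes.
>
> **Step 3.** Choose a set $F_t\subseteq X$ of states to refresh.
>
> **Step 4.** Put $v_{t+1}=G_{t+1}v_t$ on $F_t$ and $v_{t+1}=v_t$ elsewhere.
>
> **Step 5.** Play any $a_t\in\mathcal A(x_t)$ that minimizes $Q_{t+1}(x_t,\cdot\,,v_{t+1})$.

**Table 1.** The MARTDP algorithm. If $T_t(x,a)$ is empty, we set $Q_t(x,a,f)=v_0(x)$. Refreshing a state all of whose sets are empty then has no effect, as [11] prescribes. Other conventions are discussed in Remark 1.

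¹ Let $f$ be the fixed point of $G$. A policy that minimizes $Q(x,\cdot\,,f)$ ensures $c(x_t,a_t,x_{t+1})+\gamma f(x_{t+1})\le f(x_t)$ at every step. Against any policy, maximizing successors give the reverse inequality. Summing with weights $\gamma^t$ shows that $f=v^*$.

## 3 Results

**Theorem 1.** *Run the algorithm of Table 1 on a finite MDP, and suppose that every state visited infinitely often is refreshed infinitely often. Then, almost surely, $v_t(x)\to v^*(x)$ for all $x\in X_{\rm i.o.}$, and $a_t$ is optimal in $x_t$ for all sufficiently large $t$.*

Theorem 1 of [11] is the case $c\ge0$, $v_0=0$, and $x_t\in F_t$ for $t\ge1$.

*Proof.* **(i) The estimates converge.** Choose a constant $\ell$ with $\ell\le v_0$ and $(1-\gamma)\ell\le c_0$. Since $T_t\subseteq T$, $c_0\le c_t\le c$ and $\ell\le v_0\le v^*$, the bounds $\ell\le f\le v^*$ imply $\ell\le G_tf\le Gv^*=v^*$. By induction, $\ell\le v_t\le v^*$ for all $t$. Thus the numbers

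$$d_n=\sup_{s,t\ge n}\|v_s-v_t\|$$

are finite, and they are non-increasing in $n$.

Only the first occurrence of a transition can change the model. So from some time $N$ on, $Q_t$ and $G_t$ are equal to fixed maps $Q_\infty$ and $G_\infty$. Given $n\ge N$, take $m>n$ such that every state refreshed at some time $\ge n$ is refreshed during $[n,m)$. At such a state, each $v_t(x)$ with $t\ge m$ equals $(G_\infty v_{t'})(x)$ for some $t'\ge n$, the time of the latest refresh. At any other state, $v_t(x)$ is constant for $t\ge n$. Therefore $d_m\le\gamma d_n$. Hence $d_n\to0$, and $v_t$ converges to some $v\le v^*$.

Let $(x,a)$ be recurrent. Taking limits in Step 4 along the times when $x$ is refreshed, and in Step 5 along the times when $(x,a)$ is played, we get

$$v(x)=(G_\infty v)(x)=Q_\infty(x,a,v). \tag{2}$$

**(ii) Recurrent pairs are fully observed.** Fix $y\in T(x,a)$ and a time $n$. The probability that $(x,a)$ is played at least $k$ times after $n$, with the first $k$ of these plays all missing $y$, is at most $(1-p(x,a,y))^k$. Let $k\to\infty$ and take the union over $n,x,a,y$. Almost surely, then, every recurrent pair $(x,a)$ leads to each $y\in T(x,a)$ infinitely often. On this event Step 2 records all the successors of such a pair with their true costs. By (2), every recurrent pair therefore satisfies

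$$T(x,a)\subseteq X_{\rm i.o.}\qquad\text{and}\qquad v(x)=Q(x,a,v). \tag{3}$$

**(iii) The largest error is zero.** Let $\delta$ be the maximum of $Q(x,a,v^*)-v(x)$ over the recurrent pairs. For each of them,

$$v(x)\le v^*(x)\le Q(x,a,v^*)\le v(x)+\delta. \tag{4}$$

In particular $0\le v^*-v\le\delta$ on $X_{\rm i.o.}$. At a pair attaining the maximum, (3) and (1) now give

$$\delta=Q(x,a,v^*)-Q(x,a,v)\le\gamma\delta .$$

So $\delta=0$, and (4) consists of equalities. The first says that $v=v^*$ on $X_{\rm i.o.}$. The second says that the action of every recurrent pair is optimal, and eventually no other pairs are played. ∎

*Remark 1 (empty successor sets).* A state with both empty and non-empty sets $T_t(x,a)$ is not discussed in [11]. Instead of our convention, one may try the actions with empty sets first and postpone refreshing the state until none is left. This overrides Step 5 only finitely often, and the proof is unchanged.

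One may not simply omit such actions from the minimum. Let $\gamma=1/2$. Give state 1 a loop of cost 1 and a free move to state 2, and give state 2 two moves to state 1, of costs 6 and 0. Then $v^*=0$. Suppose the initial model is correct except that the last move has an empty set. With $v_0=0$ and $F_t=X$, omitting that move gives $v_t(1)\le2$ and $v_t(2)\ge6$ for $t\ge1$, so a learner started in state 1 loops forever.

*Remark 2 (inexact cost signals).* Suppose only that $r_t\le c(x_{t-1},a_{t-1},x_t)$. Then $T_t$ is still eventually constant, and $c_t$ increases to some $c_\infty$. Define $Q_\infty$ and $G_\infty$ from this limiting model. Part (i), including (2), remains valid with the estimate $d_m\le\gamma d_n+\|c_\infty-c_n\|$. Parts (ii) and (iii) remain valid provided the signals of each infinitely repeated transition have its true cost as their supremum.

The closest earlier argument is Szepesvári's. Its details are in the report [10], which we have not been able to consult, so we compare with the outline in [11]. Two ideas used above come from that outline: the successor sets stop changing, and recurrent actions are greedy for the limit of the estimates. The use of optimism to force correct values on the states that keep being visited goes back to Korf [8] and to Barto, Bradtke and Singh [2]. Bertsekas and Tsitsiklis [4, Ch. 5] argue in this way for a known model and expected costs, combining a convergence theorem for asynchronous value iteration with the evaluation of a policy made of recurrent actions. The rounds $[n,m)$ in part (i) are the standard device for asynchronous contractions [3]. Related algorithms are analysed in [7] for worst-case goal-directed search, and in [5] for finite-horizon expected rewards.

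The simplification comes from two choices. First, we bound the diameter of the tail of $(v_t)$ rather than its distance to a fixed point. No auxiliary decision problem is solved, the estimates need not be monotone, and it makes no difference whether the transitions or the costs were known in advance. Second, we maximize the error over recurrent *pairs*. This certifies the values and all recurrent actions together, so nothing like Lemma 2 of [11] is required.

## 4 Consequences for two-player games and for the learning time

Consider a finite deterministic zero-sum game with alternating moves, discount factor $\beta$ and value $V^*$. As observed in [11], joining each move of the minimizer to the reply gives a minimax MDP with $\gamma=\beta^2$ and $v^*=V^*$ on her positions. Here $c(x,a,y)$ is the largest cost of a move $a$ and a reply leading from $x$ to $y$, so the observed costs satisfy the inequality of Remark 2. An opponent need not reveal all his replies, and part (ii) of the proof may fail. Part (i), however, holds on every trajectory.

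**Corollary 2.** *Let the minimizer use MARTDP, refreshing states as in Theorem 1. Against any opponent,*

$$\sum_{k\ge0}\gamma^k r_{t+k+1}\le V^*(x_t)\qquad\text{for all sufficiently large }t.$$

*Proof.* The limiting model contains every observed transition, with at least its observed cost. Once only recurrent pairs are played, (2) therefore gives $r_{t+1}+\gamma v(x_{t+1})\le v(x_t)$. Sum these inequalities with discounting and use $v\le v^*$. ∎

This also proves the statement on self-play in [11]. Let the maximizer run his own copy of the algorithm on the negated costs. Write $z_n$ for the $n$th position, $C_n$ for the cost of the move made there, and $R_n=\sum_{k\ge0}\beta^kC_{n+k}$. If $n$ is large and the minimizer is to move, Corollary 2 applied to both players gives

$$V^*(z_n)\ge R_n=C_n+\beta R_{n+1}\ge C_n+\beta V^*(z_{n+1}).$$

So her move is optimal, and by symmetry so are all his late moves. For related guarantees for Q-learning against a prescribed set of opponents, see [1].

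The proof of Theorem 1 gives no bound on the time $L$ of the last non-optimal action. It is asked in [11] whether the expected time until optimality is bounded. In general it is not; we know of no earlier answer.

**Proposition 3.** *There is a two-state instance with $c\ge c_0\ge0$, $v_0=0$ and $F_t=\{x_t\}$ in which $E[L]=\infty$, however ties are broken.*

*Proof.* Let $X=\{1,2\}$, $\gamma=1/2$ and $x_0=1$. Action $a$ is available in both states and leads to a uniformly random state, at cost 1 if the state is unchanged and 0 otherwise. Action $b$ is available in state 2 and leads to state 1 at cost 2. Then $v^*\equiv2$, and $b$ is not optimal. Take $T_0=T$ and $c_0=c$, except that $c_0(2,b,1)=1$. Let $\sigma$ be the first time $b$ is played.

We have $0\le v_t\le2$. For $0\le f\le2$ and $t\le\sigma$,

$$Q_{t+1}(i,a,f)=1+f(i)/2,\qquad Q_{t+1}(2,b,f)=1+f(1)/2 .$$

Up to time $\sigma$ the states follow a sequence of fair coin tosses, which we extend beyond $\sigma$. Let $n_t(i)$ count the occurrences of $i$ in this sequence at times $0,\dots,t$. Then $D_t=n_t(1)-n_t(2)$ is a simple symmetric random walk started at 1. Let $h_j$ be its hitting time of $j$. By induction,

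$$v_{t+1}(i)=2-2^{1-n_t(i)}\qquad\text{for } t\le\min(\sigma,h_{-1}),$$

since before each of these refreshes $v_t(2)\le v_t(1)$, so that $a$ attains the minimum. In this range of $t$, action $b$ is not greedy while $D_t>0$. When $D_t=-1$, the learner is in state 2 and $b$ is the only greedy action. Hence $h_0\le\sigma\le h_{-1}$. These hitting times are almost surely finite and have infinite mean. Since $L\ge\sigma$, the claim follows. ∎
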